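\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{{\mathrm{T}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\scan}{\mathrm{scan}}

\title{Comparing Large Precision Matrices When Only Their Difference Is Sparse: A Phase Transition at Condition Number $3+2\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential network analysis asks whether the conditional dependence among many genes is the same in two populations. It is often hoped that a sparse difference between the two precision matrices is enough for inference, even when neither matrix is sparse. We determine when this hope is justified for testing. Suppose that the eigenvalues of both matrices lie within a factor $M$ of one another, that the difference has bounded degree and involves $s$ of the $p$ genes, and that some entry changes by a small fixed amount. When $p\ge s^2$ and $\log p=s^{o(1)}$, the number of observations that is necessary and sufficient for detection is $s^{2/\{q(M)+4\}+o(1)}$, where $q(M)$ is the critical exponent of a trace inequality. The power of $s$ vanishes exactly when $M\le 3+2\sqrt2$, and it rises to $1/3$ as $M$ grows. Below this threshold, an $L_\infty$-type test detects changes confined to small modules at the optimal rate $(\log p/n)^{1/2}$, for any $s=o(p)$. Above it, many small changes can conceal large ones from every test. Our tests control the level in finite samples for all elliptical populations, with no moment conditions.
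\end{abstract}

\section{Introduction}

A recurring question in genomics is whether a disease rewires the interactions among genes (de la Fuente, 2010). Direct interactions are usually encoded by the precision matrix. One therefore wants to know whether two $p\times p$ precision matrices $\Omega_1$ and $\Omega_2$ agree, using samples whose sizes, of order $n$, are far below $p$. Expression measurements have heavy tails, and the networks need not be sparse, because hubs and unmeasured regulators link many genes at once. It is more reasonable to expect that each gene changes only a few of its interactions.

The corresponding problem for covariance matrices is well understood. Li and Chen (2012) treated dense differences, while Cai et al.\ (2013) and Chen et al.\ (2019) treated sparse ones. Chang et al.\ (2017) calibrated an $L_\infty$-statistic by a multiplier bootstrap, and showed that an entrywise difference of order $(\log p/n)^{1/2}$ can be detected whatever the structure of the two matrices. They closed by asking whether their approach carries over to the precision matrices of heavy-tailed elliptical populations.

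Existing theory for precision matrices takes one of two routes. Xia et al.\ (2015) attain the rate $(\log p/n)^{1/2}$ by estimating each network, which requires both networks to be sparse. The direct methods of Zhao et al.\ (2014), Liu et al.\ (2017), Yuan et al.\ (2017) and Kim et al.\ (2021) work with $\Delta=\Omega_1-\Omega_2$ instead. Their guarantees call for a sample size at least proportional to the total number of changed edges, together with incoherence or further sparsity conditions. The lower bounds of Gangrade et al.\ (2017) concern two sparse graphs and are logarithmic in $p$. To our knowledge, it has not been known whether a polynomial dependence on the number of changes is unavoidable in testing.

We show that the answer depends on the condition number $M$, and changes at
\[
M_*=3+2\sqrt2\approx5.83 .
\]
Let $\Delta$ have bounded degree and involve $s$ genes. For $M\le M_*$, a sign-based version of the covariance test of Chang et al.\ (2017) attains the rate $(\log p/n)^{1/2}$ up to an arbitrarily small power of $s$. That factor disappears if $M<M_*$ and the changes form modules of bounded size. For $M>M_*$, no test has this property. Detecting a change of fixed size then takes
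\[
n=s^{2/\{q(M)+4\}+o(1)}
\]
observations, for an exponent $q(M)\in(2,\infty)$ defined in Section 2.3. The upper bound holds for all elliptical populations. The lower bound holds already for Gaussian populations in which each gene changes at most one edge. In particular, $s^{1/3}$ observations suffice for every fixed $M$, far fewer than the direct methods ask for.

The upper bound rests on a matrix inequality that controls $\Delta$ by the largest entry of the covariance difference. The lower bound uses a cascade of changes, each generation more numerous and weaker than the last, whose effects on the covariances cancel. Both have analogues in the theory of elliptic partial differential equations, namely the interpolation argument of Meyers (1963) and the staircase laminates of Faraco (2003). The statistical part of the lower bound combines the truncated second moment method (Ingster and Suslina, 2003) with a density bound in the spirit of Diaconis et al.\ (1992).

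Section 2 presents the tests and their level and power. Section 3 gives the matching impossibility result, and Section 4 lists what remains open. All proofs are in the Supplementary Materials at the end of the paper.

\section{The testing procedure}

For a matrix $A$, let $|A|_\infty$ and $|A|_1$ be the maximum and the sum of its absolute entries. Let $\|A\|$ be its operator norm and $\|A\|_q$ its Schatten $q$-norm, so that $\|A\|_2$ is the Frobenius norm. The $\ell_q$-norm of a vector is $|y|_q$. Constants $c,C>0$ may change from line to line and depend only on parameters that are held fixed.

\subsection{The test statistics}

We observe independent random samples $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ from the elliptical laws of
\[
X=\mu_1+\xi_1\Sigma_1^{1/2}u_1,\qquad Y=\mu_2+\xi_2\Sigma_2^{1/2}u_2 .
\]
Here $u_1,u_2$ are uniform on the unit sphere of $\mathbb R^p$, $p\ge2$. The radii $\xi_1,\xi_2>0$ are independent of them and have arbitrary, possibly different, distributions. The scatter matrices $\Sigma_1,\Sigma_2$ are positive definite, with inverses $\Omega_1,\Omega_2$. A scale factor can be absorbed into the radius, so the null hypothesis is
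\begin{equation}
H_0:\ \Omega_1=c\,\Omega_2\ \text{ for some } c>0 .
\end{equation}

We remove locations by pairwise differences (D\"umbgen, 1998) and radii by spatial signs (Visuri et al., 2000); see Feng (2026) for a review of sign methods in high dimensions. Put $n=\lfloor\min(n_1,n_2)/4\rfloor$ and, for $i=1,\dots,2n$,
\[
U_i=\frac{p^{1/2}(X_{2i-1}-X_{2i})}{|X_{2i-1}-X_{2i}|_2},\qquad
V_i=\frac{p^{1/2}(Y_{2i-1}-Y_{2i})}{|Y_{2i-1}-Y_{2i}|_2},\qquad
D_i=U_iU_i^\T-V_iV_i^\T .
\]
Let $\widehat D^{(1)}$ and $\widehat D^{(2)}$ be the averages of $D_i$ over $i\le n$ and over $i>n$. The two statistics are
\begin{equation}
T_{\max}=\tfrac12\big|\widehat D^{(1)}+\widehat D^{(2)}\big|_\infty,\qquad
T_{\scan}=\max_{1\le|A|\le n^2}\frac{n\,\tr\big(\widehat D^{(1)}_{AA}\widehat D^{(2)}_{AA}\big)}{|A|\,(n+|A|)^{1/2}},
\end{equation}
where $A$ ranges over subsets of $\{1,\dots,p\}$. The second scans gene sets with a split-sample form of the statistic of Li and Chen (2012). Neither involves an estimate of a precision matrix.

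\subsection{A randomization procedure}

Both statistics are calibrated with Rademacher multipliers.

(I). Draw independent uniform signs $\epsilon_1,\dots,\epsilon_{2n}$, independently of the data.

(II). Recompute the statistics with $\epsilon_iD_i$ in place of $D_i$, obtaining $T^\dagger_{\max}$ and $T^\dagger_{\scan}$.

(III). With the data held fixed, set $\hat p_{\max}=\P_\epsilon(T^\dagger_{\max}\ge T_{\max})$ and $\hat p_{\scan}=\P_\epsilon(T^\dagger_{\scan}\ge T_{\scan})$.

The $L_\infty$-test is $\Psi^{\max}_\alpha=I(\hat p_{\max}\le\alpha)$, and the combined test is $\Psi_\alpha=I\{\min(\hat p_{\max},\hat p_{\scan})\le\alpha/2\}$. One evaluation of $T_{\max}$ costs $O(np^2)$ operations. The scan is an exhaustive search, and its role is to locate the statistical limit.

\subsection{Theoretical properties}

The level requires no assumption beyond ellipticity.

\begin{theorem}\label{t:level}
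Under $H_0$, for all $n\ge1$, $p\ge2$ and $\alpha\in(0,1)$, each of $\Psi^{\max}_\alpha$ and $\Psi_\alpha$ rejects with probability at most $\alpha$.
\end{theorem}

To study power, fix $\alpha\in(0,1)$, $M>1$ and an integer $k\ge1$, and let $n\to\infty$.
\begin{itemize}
\item[\textbf{(C1).}] The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[1,M]$.
\item[\textbf{(C2).}] Each row of $\Delta=\Omega_1-\Omega_2$ has at most $k$ nonzero entries, and at most $s$ rows are nonzero.
\item[\textbf{(C3).}] $n_1\asymp n_2$, $n\le p$, $\log p=o(n)$ and $s=o(p)$.
\end{itemize}
The matrices $\Omega_1$ and $\Omega_2$ may be completely dense. The alternatives are
\[
\cM(s,\delta)=\big\{(\Sigma_1,\Sigma_2):\ \text{(C1) and (C2) hold, and } |\Delta|_\infty\ge\delta\big\}.
\]
We write $\cM_0(s,\delta)$ for the subclass in which every connected component, or module, of the graph of $\Delta$ has at most $k$ vertices. All power statements are uniform in the locations and the radial laws.

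The problem is governed by one number. Let $\phi_q(y)=\sgn(y)|y|^{q-1}$, applied to a vector entrywise and to a symmetric matrix through its eigenvalues. Define $q(M)$ as the supremum of those $q\ge2$ for which
\begin{equation}\label{e:def}
\tr\{\phi_q(x)\,\Gamma x\Gamma\}\ge0
\end{equation}
in every dimension, for all symmetric $x$ and all symmetric $\Gamma$ with eigenvalues in $[1,M]$.

\begin{proposition}\label{p:q}
(i) If $2\le q<q(M)$, the left side of \eqref{e:def} is at least $c\|x\|_q^q$, where $c>0$ depends only on $q$ and $M$.

(ii) If $M\le M_*$, then $q(M)=\infty$. If $M>M_*$, then $q(M)\ge2+16/(M^2-6M+1)$.

(iii) We have $q(M)\le q$ whenever $q>2$ and, for some $t\in(0,1)$,
\begin{equation}\label{e:two}
\frac{4M}{(M+1)^2}<\frac{(t-t^{q-1})^2}{(t+t^{q-1})(1+t)(1+t^{q-1})}.
\end{equation}
Consequently $q(M)<\infty$ for $M>M_*$, and $q(M)\downarrow2$ as $M\to\infty$.
\end{proposition}

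For example, \eqref{e:two} gives $q(10)\le9$ with $t=0.62$, and $q(100)\le3$ with $t=0.3$. We first describe the local power of the $L_\infty$-test.

\begin{theorem}\label{t:max}
Assume (C3), and let $C$ be a sufficiently large constant. The power of $\Psi^{\max}_\alpha$ tends to one uniformly over
\begin{itemize}
\item[(i)] $\cM_0\{s,\,C(\log p/n)^{1/2}\}$, if $M<M_*$;
\item[(ii)] $\cM\{s,\,Cs^{1/q}(\log p/n)^{1/2}\}$, for any $M$ and any fixed $q\in[2,q(M))$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) gives the rate of Xia et al.\ (2015) with no sparsity of either network and no moments. For $k\ge2$ the rate is optimal, by the usual argument. Take Gaussian data with $\Sigma_1=\frac12(1+M)I$, and let $\Sigma_2$ differ from it by one correlation $\rho=(\log p/n_2)^{1/2}$ at a uniformly random position. The likelihood ratio has second moment at most $1+\binom p2^{-1}(1-\rho^2)^{-n_2}$, which tends to one.
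\end{remark}

For a change of fixed size, many more changed genes can be tolerated than part (ii) suggests.

\begin{theorem}\label{t:scan}
Assume (C3) and $\log p=n^{o(1)}$. Fix $\delta>0$ and $a>0$, and let $s\le n^a$. If
\[
a<2+q(M)/2,
\]
then the power of $\Psi_\alpha$ tends to one uniformly over $\cM(s,\delta)$. If $a<1+q(M)/2$, the same is true of $\Psi^{\max}_\alpha$.
\end{theorem}

\section{Optimality of the proposed procedure}

The next result shows that no procedure improves on the exponent $2+q(M)/2$, or on the threshold $M_*$.

\begin{theorem}\label{t:lower}
For each $M>M_*$ there is a $\delta_M>0$ with the following property. Fix $q>q(M)$ and $\eta>0$. Suppose that $n_1\asymp n_2$, that $n^{-1/2}\le\delta\le\delta_M$, and that
\begin{equation}\label{e:low}
\min(s,p^{1/2})\ge n^{2+\eta}(n^{1/2}\delta)^q .
\end{equation}
Then there is a centered Gaussian null law $\P_0$, with $\Sigma_1=\Sigma_2$ diagonal and satisfying (C1), such that every sequence of tests $\Psi$ obeys
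\[
\P_0(\Psi=1)+\sup_{\cM(s,\delta)}\P(\Psi=0)\ge1-o(1).
\]
This remains true if the supremum is restricted to centered Gaussian populations for which $\Delta$ has zero diagonal and at most one nonzero entry in each row.
\end{theorem}

Thus, above $M_*$, the rate $n^{-1/2}$ is lost by a polynomial factor as soon as $\min(s,p^{1/2})\ge n^{2+\eta}$ for some $\eta>0$, even for modules of two genes. Theorems \ref{t:scan} and \ref{t:lower} together give our main conclusion.

\begin{corollary}
Assume (C3). Let $s=n^{a+o(1)}$ with $a>0$, $p\ge s^2$ and $\log p=n^{o(1)}$. Fix $\delta>0$, with $\delta\le\delta_M$ if $M>M_*$. If $a<2+q(M)/2$, the level-$\alpha$ test $\Psi_\alpha$ is uniformly consistent over $\cM(s,\delta)$. If $a>2+q(M)/2$, every level-$\alpha$ test has worst-case power at most $\alpha+o(1)$.
\end{corollary}

To see where $M_*$ comes from, let $\Delta=\mathrm{diag}(y)$ be small and write $\Sigma_1=(\sigma_{j\ell})$. To first order, the variance of gene $j$ changes by
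\[
\sigma_{jj}^2y_j+\sum_{\ell\ne j}\sigma_{j\ell}^2y_\ell .
\]
By the Kantorovich inequality, the largest possible value of $\sum_{\ell\ne j}\sigma_{j\ell}^2/\sigma_{jj}^2$ is $(M-1)^2/(4M)$, which exceeds one exactly when $M>M_*$. Below the threshold, the largest change always leaves a trace. Above it, that trace can be cancelled by smaller changes elsewhere, whose traces are cancelled in turn by smaller ones.

The most economical cascade multiplies the number of genes by $r^{q(M)}$ when it divides the size of the changes by $r$. It must start with about $n^2$ genes to escape the scan, and it may stop when the changes reach the noise level $n^{-1/2}$. This accounts for the critical value $s=n^{2+q(M)/2}$.

\begin{remark}
The small changes are essential. If every nonzero entry of $\Delta$ has size at least $\delta$, then $|\Sigma_1-\Sigma_2|_\infty\ge\tr(\Delta\Sigma_1\Delta\Sigma_2)/|\Delta|_1\ge\|\Delta\|_2^2/|\Delta|_1\ge\delta$, whatever the values of $M$ and $s$.
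\end{remark}

\section{Conclusion and discussion}

For comparing precision matrices, heavy elliptical tails cost nothing in the rates obtained here. The cost of dropping sparsity of the networks depends on the condition number. It is at most $s^{o(1)}$ up to $3+2\sqrt2$, and beyond that point it is a power of $s$ that we have characterized exactly.

Three questions are left open. First, $q(M)$ is defined by a variational problem. The bound \eqref{e:two} comes from $2\times2$ matrices, and we have not shown that they are extremal. Second, for $M>M_*$ our bounds match for changes of fixed size, but not when $\delta$ decays polynomially in $n$. Third, we do not know whether a polynomial-time test can succeed when $1+q(M)/2<a<2+q(M)/2$.

\section{Supplementary Materials}

Appendix A proves the matrix inequalities, and Appendix B proves Theorems \ref{t:level}--\ref{t:scan}. Appendix C builds the cascade, which Appendix D uses to prove Theorem \ref{t:lower}. Throughout, $\Xi=\Sigma_2-\Sigma_1$. With $\Gamma_t=\{(1-t)\Omega_1+t\Omega_2\}^{-1}$,
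\begin{equation}\label{e:path}
\Xi=\Sigma_1\Delta\Sigma_2=\int_0^1\Gamma_t\Delta\Gamma_t\,dt ,
\end{equation}
and under (C1) every $\Gamma_t$ has eigenvalues in $[1,M]$. We also put $r_j=\max_\ell|\Delta_{j\ell}|$. Since $r_j^2\le(\Delta^2)_{jj}$, Jensen's inequality gives
\begin{equation}\label{e:rows}
\textstyle\sum_jr_j^q\le\|\Delta\|_q^q\qquad(q\ge2).
\end{equation}

\appendix

\section{Matrix inequalities}

\begin{proof}[Proof of Proposition \ref{p:q}]
Work in a basis in which $x=\mathrm{diag}(y)$, and let $H=(\Gamma_{j\ell}^2)$. The trace in \eqref{e:def} equals $\phi_q(y)^\T Hy$. Differentiating $|e^{-tH}y|_q^q$ in $t$ shows that
\begin{equation}\label{e:semi}
\phi_q(y)^\T Hy\ge c|y|_q^q\ \text{ for all }y
\quad\Longleftrightarrow\quad
\|e^{-tH}\|_{\ell_q\to\ell_q}\le e^{-ct}\ \text{ for all }t\ge0 .
\end{equation}
As a principal submatrix of $\Gamma\otimes\Gamma$, the matrix $H$ satisfies $H\succeq I$. So \eqref{e:semi} holds with $q=2$ and $c=1$. A real matrix has the same $\ell_q\to\ell_q$ norm over the real and the complex numbers, so the Riesz--Thorin theorem applies.

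(i) Choose $q_1>q$ for which \eqref{e:def} holds. Interpolation between $2$ and $q_1$ gives \eqref{e:semi} at $q$, with $c=(1/q-1/q_1)/(1/2-1/q_1)$.

(ii) We have $(\Gamma-I)(MI-\Gamma)\succeq0$. Hence, for a unit vector $v$ and $\sigma=v^\T\Gamma v$,
\begin{equation}\label{e:kant}
|\Gamma v|_2^2-2\sigma^2\le(M+1)\sigma-M-2\sigma^2\le\omega:=(M^2-6M+1)/8 .
\end{equation}
Taking coordinate vectors gives $\sum_{\ell\ne j}H_{j\ell}-H_{jj}\le\omega$, and therefore $\|e^{-tH}\|_{\ell_\infty\to\ell_\infty}\le e^{\omega t}$. By interpolation, \eqref{e:def} holds whenever $2/q\ge(1-2/q)\omega$. This is true for all $q$ if $\omega\le0$, that is, if $M\le M_*$. Otherwise it is true for $q\le2+2/\omega$.

(iii) Put $\lambda=M/(M+1)^2$ and $\tau=t+t^{q-1}$. A $2\times2$ matrix with diagonal entries $a,b>0$ and squared off-diagonal entry $ab-\lambda(a+b)^2$ has condition number $M$, so it can be rescaled to have eigenvalues $1$ and $M$. For $x=\mathrm{diag}(1,-t)$, the trace in \eqref{e:def} is then a positive multiple of
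\[
a^2+t^qb^2-\tau\{ab-\lambda(a+b)^2\}.
\]
This quadratic form is negative for some $a,b>0$ exactly when $\tau^2(1-2\lambda)^2>4(1+\tau\lambda)(t^q+\tau\lambda)$, which rearranges to \eqref{e:two}. At such a point the expression in braces is positive, so the matrix exists. Part (i) then forces $q(M)\le q$.

The right side of \eqref{e:two} approaches $1/2$ as $q\to\infty$ and then $t\to1$, while the left side is below $1/2$ for $M>M_*$. For fixed $q>2$ and $t$, the inequality holds for all large $M$. Finally, $q(M)$ is nonincreasing by definition.
\end{proof}

\begin{lemma}\label{l:key}
Assume (C1) and (C2).

(i) If $M<M_*$ and every module has at most $k$ vertices, then $\|\Delta\|\le k|\omega|^{-1}|\Xi|_\infty$.

(ii) If $2\le q<q(M)$, then $\|\Delta\|_q\le Cs^{1/q}|\Xi|_\infty$, where $C$ depends only on $k$, $M$ and $q$.
\end{lemma}

\begin{proof}
(i) Choose a unit eigenvector $v$ of $\Delta$, supported on one module, whose eigenvalue satisfies $|\lambda|=\|\Delta\|$. Write $\Gamma_tv=\sigma v+w$ with $w\perp v$. By \eqref{e:kant},
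\[
\sgn(\lambda)\,v^\T\Gamma_t\Delta\Gamma_tv\ge|\lambda|(\sigma^2-|w|_2^2)\ge|\lambda||\omega| .
\]
Integrate as in \eqref{e:path}, and use $|v^\T\Xi v|\le|v|_1^2|\Xi|_\infty\le k|\Xi|_\infty$.

(ii) We construct a matrix $W$ that behaves like $\phi_q(\Delta)$ and has a small entrywise norm. Fix a small $\zeta>0$, and let $q^*=q/(q-1)$.

\emph{Step 1: separating the scales.} For $K>1$ and $u$ uniform on $[0,1]$, partition the nonzero rows into the classes $J_l=\{j:K^{l+u-1}<r_j\le K^{l+u}\}$, $l\in\mathbb Z$. Let $\Delta_l$ be the principal submatrix on $J_l$. Put $\Delta'=\bigoplus_l\Delta_l$, extended by zero, and $\Delta''=\Delta-\Delta'$.

Let $\kappa\in(0,1)$. The entries with $|\Delta_{j\ell}|\le\kappa\max(r_j,r_\ell)$ have $q$th absolute powers summing to at most $2k\kappa^q\sum_jr_j^q$. Any other entry has $\kappa<r_j/r_\ell<1/\kappa$, so it belongs to $\Delta''$ with probability at most $\log(1/\kappa)/\log K$. By \eqref{e:rows},
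\[
\E\sum_{j,\ell}|\Delta''_{j\ell}|^q\le k\Big\{2\kappa^q+\frac{\log(1/\kappa)}{\log K}\Big\}\|\Delta\|_q^q .
\]
By K\"onig's edge-coloring theorem, $\Delta''$ splits into $k$ matrices, each with at most one nonzero entry in every row and column. Hence $\|\Delta''\|_q^q\le k^q\sum|\Delta''_{j\ell}|^q$. We may therefore fix $\kappa$ and $K$, depending only on $(k,q,\zeta)$, and then a value of $u$, such that $\|\Delta''\|_q\le\zeta\|\Delta\|_q$.

\emph{Step 2: polynomial approximation.} Choose a polynomial $\psi$ with $|\psi-\phi_q|\le\zeta(kK)^{1-q}$ on $[-1,1]$. The absolute row sums of $\Delta_l$ are at most $t_l=kK^{l+u}$, and $t_l\le kKr_j$ for $j\in J_l$. Put $W=\bigoplus_lt_l^{q-1}\psi(\Delta_l/t_l)$, extended by zero. Then
\[
\|W-\phi_q(\Delta')\|_{q^*}\le\zeta(kK)^{1-q}\Big(\sum_l|J_l|t_l^q\Big)^{1/q^*}\le\zeta\|\Delta\|_q^{q-1}.
\]
The absolute row sums of $\psi(\Delta_l/t_l)$ are bounded by the sum of the absolute coefficients of $\psi$. By H\"older's inequality,
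\[
|W|_1\le C\sum_jr_j^{q-1}\le Cs^{1/q}\|\Delta\|_q^{q-1}.
\]

\emph{Step 3: pairing with $\Xi$.} Apply Proposition \ref{p:q}(i) to $x=\Delta'$ and $\Gamma=\Gamma_t$. Bound the two error terms by H\"older's inequality for Schatten norms, using $\|\Delta'\|_q\le\|\Delta\|_q$. With \eqref{e:path}, this gives
\[
\tr(W\Xi)\ge\{c(1-\zeta)^q-2M^2\zeta\}\|\Delta\|_q^q\ge\tfrac c2\|\Delta\|_q^q
\]
for $\zeta$ small enough. Since $\tr(W\Xi)\le|W|_1|\Xi|_\infty$, the claim follows.
\end{proof}

\section{Level and power}

\begin{proof}[Proof of Theorem \ref{t:level}]
The vector $\Sigma_1^{-1/2}(X_1-X_2)$ is spherically symmetric and almost surely nonzero. Hence $U_i$ has the law of $p^{1/2}G/|G|_2$ with $G\sim N(0,\Sigma_1)$, and similarly for $V_i$. Under $H_0$ these two laws coincide, so the $D_i$ are independent and symmetric about zero. Their joint law is invariant under sign changes, which makes $\hat p_{\max}$ and $\hat p_{\scan}$ valid randomization $p$-values.
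\end{proof}

Let $\bar\Sigma_g=p\Sigma_g/\tr\Sigma_g$ for $g=1,2$, and $F=\bar\Sigma_1-\bar\Sigma_2$. Under (C1) we have $\|\bar\Sigma_g\|\le M$, $p^{-1}\tr\Sigma_2\in[1,M]$, and
\begin{equation}\label{e:F}
-p^{-1}\tr(\Sigma_2)F=\Xi-\gamma\Sigma_1,\qquad
\gamma=\frac{\tr\Xi}{\tr\Sigma_1},\qquad|\gamma|\le\frac{M^2\|\Delta\|_1}{p}.
\end{equation}

\begin{lemma}\label{l:conc}
Assume (C1) and (C3). There is a constant $C_0$ such that, uniformly over the populations:

(i) $\hat p_{\max}\to0$ in probability if $|F|_\infty\ge C_0(\log p/n)^{1/2}$;

(ii) $\hat p_{\scan}\to0$ in probability if $\|F_{AA}\|_2^2\ge C_0|A|(n+|A|)^{1/2}n^{-1}\log^3p$ for some $A$ with $1\le|A|\le n^2$.
\end{lemma}

\begin{proof}
Realize each $U_i$ and $V_i$ as $w^{1/2}G$, where $G$ is Gaussian with covariance $\bar\Sigma_1$ or $\bar\Sigma_2$ and $w=p/|G|_2^2$. With probability tending to one, all $4n$ weights satisfy
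\begin{equation}\label{e:w}
|w-1|\le C(\log p/p)^{1/2}\le C(\log p/n)^{1/2}.
\end{equation}
Fix the signs, and let $\bar\epsilon_1,\bar\epsilon_2$ be their averages over the two halves. For either half of either Gaussian sample, let $S=n^{-1}\sum_i\epsilon_iG_iG_i^\T$, restricted to a set $A$ of size $b$. We use the Hanson--Wright inequality and the norm bound for Gaussian matrices (Vershynin, 2018). For a fixed symmetric $B$, with probability at least $1-4e^{-u}$,
\begin{equation}\label{e:hw}
|\tr\{(S-\E S)B\}|\le C\{\|B\|_2(u/n)^{1/2}+\|B\|u/n\},\qquad\|S\|\le C\{1+(b+u)/n\}.
\end{equation}

Apply the first bound to single entries with $u=3\log p$, both with the given signs and with all signs positive. Together with \eqref{e:w}, it shows that, with probability tending to one,
\begin{equation}\label{e:c1}
\Big|\frac1{2n}\sum_i\epsilon_iD_i-\frac{\bar\epsilon_1+\bar\epsilon_2}2F\Big|_\infty\le C(\log p/n)^{1/2}.
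\end{equation}

Next let $S$ and $S'$ come from different halves, and take $u=3b\log p$. This permits a union bound over all $A$ with $b\le n^2$. Since $S'$ has rank at most $\min(b,n)$,
\[
\|S'\|\le C(\log p)(n+b)/n,\qquad\|S'\|_2\le C(\log p)\{b(n+b)/n\}^{1/2}.
\]
Apply \eqref{e:hw} to $S$ with $B=S'$, conditionally on $S'$, and then to $S'$ with $B=\E S$. This gives
\[
|\tr(SS')-\tr(\E S\,\E S')|\le Cb(n+b)^{1/2}n^{-1}\log^2p .
\]
The trace $\tr(SS')$ is a signed average of squared inner products. The same bound with all signs positive shows that the unsigned average is at most $Cb\log^2p$. By \eqref{e:w}, inserting the weights changes the trace by at most $Cbn^{-1/2}\log^3p$. Now add the four pairings of the two samples. Simultaneously for all $A$, the sign-changed value of $\tr(\widehat D^{(1)}_{AA}\widehat D^{(2)}_{AA})$ equals
\begin{equation}\label{e:c2}
\bar\epsilon_1\bar\epsilon_2\|F_{AA}\|_2^2+O\{b(n+b)^{1/2}n^{-1}\log^3p\}.
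\end{equation}

The probabilities and constants in \eqref{e:c1} and \eqref{e:c2} are uniform in the signs. For random signs, $|\bar\epsilon_1|,|\bar\epsilon_2|\le(\log p/n)^{1/2}$ with probability tending to one. Also $\|F\|\le M$. Hence $T^\dagger_{\max}\le C(\log p/n)^{1/2}$ and $T^\dagger_{\scan}\le C\log^3p$ with probability tending to one. With all signs positive and $C_0$ large, the same two displays show that the relevant observed statistic exceeds its bound. The expectation of the corresponding $p$-value therefore tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:max}]
By \eqref{e:F}, $|\Xi|_\infty\le M|F|_\infty+M^3\|\Delta\|_1/p$. Also $\|\Delta\|_1\le s\|\Delta\|$ and $\|\Delta\|_1\le s^{1-1/q}\|\Delta\|_q$. Insert these bounds into Lemma \ref{l:key}, and absorb the terms carrying the factor $s/p=o(1)$. In the two cases we obtain, respectively,
\begin{equation}\label{e:keyF}
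\|\Delta\|\le C|F|_\infty\qquad\text{and}\qquad\|\Delta\|_q\le Cs^{1/q}|F|_\infty .
\end{equation}
Both norms dominate $|\Delta|_\infty$, so Lemma \ref{l:conc}(i) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:scan}]
Choose $q\in[2,q(M))$ with $a<2+q/2$, and put $\eta=\min(1,2+q/2-a)$. Consider any sequence of alternatives. By Lemma \ref{l:conc}(i), after passing to subsequences we may assume that
\begin{equation}\label{e:small}
|F|_\infty\le C_0(\log p/n)^{1/2}.
\end{equation}
Then \eqref{e:rows} and \eqref{e:keyF} give $\sum_jr_j^q\le n^{2-\eta+o(1)}$.

Let $K=4kM^2$ and $i_0=\lceil8/\eta\rceil$. For $0\le i\le i_0$, put $t_i=|\Delta|_\infty K^{-i}$ and $A_i=\{j:r_j\ge t_i\}$. The $t_i$ are bounded away from zero, so
\[
1\le|A_0|\le\dots\le|A_{i_0}|\le n^{2-\eta+o(1)}.
\]
Hence $|A_{i+1}|\le n^{\eta/4}|A_i|$ for some $i<i_0$. Put $A=A_{i+1}$.

By (C2), a greedy selection finds at least $|A_i|/k^2$ columns of $\Delta$, indexed by $A_i$, with disjoint supports. Each has an entry of size at least $t_i$, and by symmetry that entry lies in a row of $A_i$. So $\Delta_{AA}$ has at least $|A_i|/k^2$ singular values of size $t_i$ or more. The same holds for $(\Sigma_1)_{AA}\Delta_{AA}(\Sigma_2)_{AA}$, since both outer factors have all eigenvalues at least one.

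The entries of $\Delta$ outside $A\times A$ are smaller than $t_i/K$. By \eqref{e:path} and \eqref{e:F},
\[
\big\|(\Xi-\gamma\Sigma_1)_{AA}-(\Sigma_1)_{AA}\Delta_{AA}(\Sigma_2)_{AA}\big\|
\le\frac{M^2kt_i}{K}+\frac{M^3ks\,t_0}{p}\le\frac{t_i}2
\]
for large $n$. Weyl's inequality for singular values now gives
\begin{equation}\label{e:frob}
\|F_{AA}\|_2^2\ge c|A_i|\ge c\,n^{-\eta/4}|A| .
\end{equation}
Since $(n+|A|)^{1/2}n^{-1}\log^3p\le n^{-\eta/2+o(1)}$, Lemma \ref{l:conc}(ii) proves the first assertion.

For the second, choose $q$ with $a<1+q/2$, and put $\eta=\min(1,1+q/2-a)$. Under \eqref{e:small}, the same argument gives \eqref{e:frob} with $|A|\le n^{1-\eta+o(1)}$. Then $|F|_\infty^2\ge\|F_{AA}\|_2^2/|A|^2\ge n^{-1+3\eta/4-o(1)}$, a contradiction. So \eqref{e:small} fails for large $n$, and Lemma \ref{l:conc}(i) applies.
\end{proof}

\section{Construction of the cascade}

\begin{lemma}\label{l:stair}
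For each $M>M_*$ there is a $\delta_M>0$ such that, for each $q>q(M)$, the following holds with a constant $C=C(M,q)$. Let $0<\varepsilon\le\delta\le\delta_M$, and let $N_0\ge C$ be an integer. Then there is a pair $(\Sigma_1,\Sigma_2)$ satisfying (C1), with coordinates partitioned into blocks $(l,+)$ and $(l,-)$ of equal size $N_l$, $l=1,\dots,L$, such that:
\begin{itemize}
\item[(a)] $\Delta$ is diagonal and equals $\pm b_lI$ on block $(l,\pm)$, where $b_l>0$ and $\max_lb_l=\delta$;
\item[(b)] for some $\tau_l\in[1,M]$, the average diagonal entry of either matrix over either block $(l,\pm)$ is within $C(\varepsilon+1/N_0)$ of $\tau_l$;
\item[(c)] $L\le C\log(3\delta/\varepsilon)$, $\ \sum_{l=1}^LN_l^{-1}\le C/N_0$, and $\ \sum_{l=1}^LN_l\le CN_0(\delta/\varepsilon)^q\log^C(3\delta/\varepsilon)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: building blocks.} A \emph{gadget} is a pair $(\Gamma,x)$, where $\Gamma$ is symmetric with eigenvalues in the open interval $(1,M)$, and $x=\mathrm{diag}(y)$ with $0<|y_a|\le1$. Its copy at scale $\lambda$ is
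\[
\Omega_1=\Gamma^{-1}+\lambda x/2,\qquad\Omega_2=\Gamma^{-1}-\lambda x/2 .
\]
For small $|\lambda|$ this pair satisfies (C1), with $\Delta=\lambda x$, $\Xi=\lambda\Gamma x\Gamma+O(\lambda^2)$ and $\|\Xi\|\le M^2|\lambda|$. A \emph{twin} at scale $\lambda>0$ consists of the copies at $\lambda$ and $-\lambda$, which differ by an exchange of the populations. Our matrices will be direct sums of twins.

The \emph{level} $b>0$ has a plus block, where $\Delta$ equals $b$, and a minus block, where it equals $-b$. The two blocks have equal size, and the diagonal entries of $(\Sigma_1,\Sigma_2)$ on one are those of $(\Sigma_2,\Sigma_1)$ on the other. The \emph{excess} of the level is the sum of the diagonal entries of $\Xi$ over its plus block. For each index $a$, a twin at scale $\lambda$ adds
\begin{equation}\label{e:exc}
\lambda\,\sgn(y_a)(\Gamma x\Gamma)_{aa}+O(\lambda^2)
\end{equation}
to the excess of level $\lambda|y_a|$.

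Two gadgets depend only on $M$. The \emph{trivial} gadget has dimension one, with $\Gamma=(1+M)/2$ and $y=1$. Its twin at scale $b$ has excess in $[b,M^2b]$.

For the \emph{basic} gadget, start from the $2\times2$ matrix with eigenvalues $1$ and $M$ and with $\Gamma_{11}=(M+1)/4$. It satisfies $\Gamma_{12}^2-\Gamma_{11}^2=\omega>0$. Move its eigenvalues slightly inwards, and take $y=(1,-t)$, where $t<1$ is such that $\Gamma_{11}^2<t\Gamma_{12}^2$. Then $(\Gamma x\Gamma)_{11}<0$. Choose $\delta_M,c_0>0$ so that, for $0<\lambda\le\delta_M$, both gadgets satisfy (C1) at scales $\pm\lambda$, and a basic twin adds at most $-c_0\lambda$ to the excess of level $\lambda$.

\emph{Step 2: a finite family of gadgets.} For the basic gadget,
\[
\tr\{\phi_r(x)\Gamma x\Gamma\}=\Gamma_{11}^2-t\Gamma_{12}^2+O(t^{r-1}),
\]
which is negative for all $r$ beyond some $r_1>q$. Each $r\in[q,r_1]$ exceeds $q(M)$, so some pair $(\Gamma,x)$ makes this trace negative. After rescaling $x$ and perturbing slightly, we may take that pair to be a gadget. By continuity and compactness, finitely many gadgets suffice for all $r\in[q,r_1]$, and they still do after a small change in their vectors $y$.

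Take $\theta=t^{1/e}$ for a large integer $e$. We may then assume that every gadget $g$ of the family, which includes the basic one, has $|y_{ga}|=\theta^{e_{ga}}$ with integers $e_{ga}\ge0$. Define
\[
P_g(z)=\sum_a\sgn(y_{ga})(\Gamma_gx_g\Gamma_g)_{aa}\,z^{e_{ga}},\qquad z_0=\theta^{q-1}.
\]
Then $P_g(\theta^{r-1})=\tr\{\phi_r(x_g)\Gamma_gx_g\Gamma_g\}$. Hence $\min_gP_g(z)<0$ on all of $[0,z_0]$, the point $z=0$ being covered by the basic gadget.

\emph{Step 3: multiplicities.} Approximate the functions $\max(-P_g,0)+\zeta$ by polynomials, with $\zeta>0$ small. This yields polynomials $Q_g$ such that every $Q_g$, and also $Q=-\sum_gQ_gP_g$, is positive on $[0,z_0]$.

We use a theorem of Bernstein (see Powers and Reznick, 2000): a polynomial that is positive on $[0,1]$ equals $\sum_{j=0}^d\beta_ju^j(1-u)^{d-j}$ with all $\beta_j>0$, for every sufficiently large $d$. After division by $(1-u)^{d+1}$, its coefficient of $u^i$ is $\sum_j\beta_j\binom ij\asymp(1+i)^d$. With a common $d$ and $u=z/z_0$, write
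\[
\frac{Q_g(z)}{(1-z/z_0)^{d+1}}=\sum_{i\ge0}\nu_{g,i}z^i,\qquad
\frac{Q(z)}{(1-z/z_0)^{d+1}}=\sum_{i\ge0}f_iz^i .
\]
All these coefficients are positive, with $\nu_{g,i}\asymp f_i\asymp(1+i)^dz_0^{-i}$. Setting $\nu_{g,i}=0$ for $i<0$, the definition of $Q$ gives
\begin{equation}\label{e:conv}
\sum_{g,a}\nu_{g,i-e_{ga}}\sgn(y_{ga})(\Gamma_gx_g\Gamma_g)_{aa}=-f_i\qquad(i\ge0).
\end{equation}

\emph{Step 4: making the excesses negative.} Let $\delta_0\le\delta_M$ be a small constant depending on $M$ and $q$. Let $J\ge0$ be the least integer with $\delta'=\delta t^J\le\delta_0$, so that $J$ is bounded. Let $h\ge0$ be the least integer with $\delta'\theta^h\le\varepsilon$.

For each $g$ and $0\le i\le h$, take $\lceil B'N_0\nu_{g,i}\theta^{-i}\rceil$ twins of gadget $g$ at scale $\delta'\theta^i$, where $B'\ge1$ is a constant chosen below. By \eqref{e:exc} and \eqref{e:conv}, for $0\le i\le h$ the excess of level $\delta'\theta^i$ is
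\[
\delta'B'N_0\{-f_i+O(\delta'f_i)+O(1/N_0)\}\le-\tfrac12\delta'B'N_0f_i ,
\]
provided that $\delta_0$ is small and $N_0$ is large.

If $J\ge1$, also take $B^jN_0$ basic twins at scale $\delta t^j$ for $0\le j<J$, where $B>M^2/(c_0t)$ is an integer. Level $\delta t^j$, $j<J$, receives at most $-c_0\delta t^jB^jN_0$ from its own twins, and at most $M^2\delta t^{j-1}B^{j-1}N_0$ from the preceding ones. Its excess is therefore negative. Level $\delta'$ receives at most $M^2t^{-1}\delta'B^JN_0$ from this layer, so its excess stays negative if $B'>2M^2B^J/(tf_0)$.

\emph{Step 5: balancing.} Every level $b\ge\delta'\theta^h$ now has negative excess. Add trivial twins at scale $b$ until the excess first becomes nonnegative. It is then at most $M^2b$. All coordinates of the level came from twins of scale $O(b)$, so this enlarges the level by at most a constant factor.

For $i\le h$, level $\delta'\theta^i$ has size of order $N_0(1+i)^d\theta^{-qi}$. There is a bounded number of other nonempty levels. Each of them has at least $cN_0$ and at most $CN_0(1+h)^d\theta^{-qh}$ coordinates. Since $\theta^{-h}\le\delta/(\theta\varepsilon)$, this proves (c), and (a) holds by construction.

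On a balanced level, the excess per coordinate is at most $C/N_0$. The remaining levels contain only coordinates of twins of scale $O(\delta'\theta^h)$, so their excess per coordinate is $O(\varepsilon)$. Taking $\tau_l$ to be the average diagonal entry of $\Sigma_1$ over the plus block proves (b).
\end{proof}

\section{Proof of the lower bound}

We hide the cascade by rotating each block at random and placing it among independent genes. The following lemma treats one block. Its rows are genes, and its $m$ columns are observations.

\begin{lemma}\label{l:plant}
Let $m^2\log N\le N$ with $N$ sufficiently large, and let $\tau\in[1,M]$. Let $R$ be a fixed $N\times m$ matrix, $Z$ a standard Gaussian matrix of the same size, and $O$ an independent Haar orthogonal matrix. Put $Y=\tau^{-1/2}O(R+Z)$ and $\cW=\{W:\|W/N-I\|_2\le1/4\}$. Let $\Lambda(y)$ be the density of $Y$ with respect to the standard Gaussian law, multiplied by $I(y^\T y\in\cW)$.

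If $G$ is a standard Gaussian matrix with $m$ columns, and $S,S'$ are sets of $N$ rows with $|S\cap S'|=j$, then
\[
\E\{\Lambda(G_S)\Lambda(G_{S'})\}\le e^{Cj},
\]
where $C$ depends only on $M$.
\end{lemma}

\begin{proof}
The case $j=0$ follows from independence and $\E\Lambda(G_S)\le1$.

\emph{Large overlap, $j>N/2$.} Both laws are invariant under left rotations, so their density ratio is the ratio of the densities of $W=Y^\T Y$. Let $w_\nu$ be the standard $m\times m$ Wishart density with $\nu\in\{N-m,N\}$ degrees of freedom. Stirling's formula gives, uniformly in $B\succ0$,
\[
\log w_\nu(\nu B)=\frac{\nu-m-1}2\log\det B-\frac\nu2\tr(B-I)+O(m^2\log N).
\]
Since $\log\det B\le\tr(B-I)$ and $\tr(B-I)\ge-m$, we have $\sup w_{N-m}\le e^{CN}$. If $\|B-I\|_2\le1/4$, then $\log\det B\ge\tr(B-I)-\|B-I\|_2^2$, so $w_N\ge e^{-CN}$ on $\cW$.

After a rotation, $R$ has at most $m$ nonzero rows. Hence $\tau W$ is the sum of a Wishart matrix with $N-m$ degrees of freedom and an independent matrix. The density of $W$ is therefore at most $\tau^{m(m+1)/2}\sup w_{N-m}$. It follows that $\Lambda\le e^{CN}\le e^{2Cj}$, which suffices.

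\emph{Small overlap, $1\le j\le N/2$.} Given $W$, we have $Y=\Theta W^{1/2}$, where $\Theta$ is uniform among $N\times m$ matrices with orthonormal columns. Any $j$ rows of $\Theta$ have density
\[
\prod_{a=0}^{j-1}\frac{\Gamma\{(N-a)/2\}}{\pi^{m/2}\Gamma\{(N-a-m)/2\}}\;\det(I-z^\T z)^{(N-j-m-1)/2},\qquad z^\T z\prec I,
\]
where $\Gamma$ is now the gamma function (Eaton, 1989, Chapter 7). The $a$th factor of the product is at most $\{(N-a)/(2\pi)\}^{m/2}$.

Put $b=j/N$, $N'=N-(m+1)/(1-b)$ and $g(b)=b+(1-b)\log(1-b)\ge0$. By concavity,
\[
\log\det(I-z^\T z)\le m\log(1-b)-\{\tr(z^\T z)-mb\}/(1-b).
\]
An integral comparison gives $\sum_{a=0}^{j-1}\log(1-a/N)\le-Ng(b)-\log(1-b)$. So the logarithm of the ratio of the above density to that of $j$ independent $N(0,I/N')$ rows is at most
\[
\frac m2\Big\{\sum_{a=0}^{j-1}\log\frac{N-a}{N'}+N'g(b)\Big\}
\le\frac m2\Big\{j\log\frac N{N'}-\log(1-b)\Big\}\le\frac{Cjm^2}N\le Cj .
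\]

Let $\varphi_B$ be the $N(0,B)$ density, and let $f$ be the subprobability density of $j$ rows of $Y$ on the event $W\in\cW$. We have shown that $f$ is at most $e^{Cj}$ times a mixture of the densities $\varphi_{W/N'}^{\otimes j}$, $W\in\cW$. For such $W$, the matrix $A=W/N'-I$ satisfies $\|A\|_2\le1/2$, because $m^{3/2}/N$ is small. Integrating out the unshared rows and applying Jensen's inequality,
\[
\E\{\Lambda(G_S)\Lambda(G_{S'})\}=\int\frac{f^2}{\varphi_I^{\otimes j}}
\le e^{2Cj}\sup_{\|A\|_2\le1/2}\det(I-A^2)^{-j/2}\le e^{C'j}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Apply Lemma \ref{l:stair} with $\varepsilon=n^{-1/2}/\log n$ and $N_0=\lceil n^2\log^2n\rceil$, and call the resulting pair $(\Sigma_1^\circ,\Sigma_2^\circ)$. Its dimension is
\[
s_0=2\sum_lN_l\le n^{2+o(1)}(n^{1/2}\delta)^q,
\]
and $L=O(\log n)$. Let $p_0=\lfloor p/(2L)\rfloor$. By \eqref{e:low}, $s_0\le s$ and $s_0^2/p_0\to0$.

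\emph{The null law and the prior.} Divide the genes into pools $(l,\pm)$ of size $p_0$, each indexed by $\{1,\dots,p_0\}$. Under $\P_0$, all genes are independent centered Gaussians in both populations. They have variance $\tau_l$ in the pools $(l,\pm)$, and any leftover genes have variance one.

To draw an alternative, conjugate $\Sigma_1^\circ$ and $\Sigma_2^\circ$ by the same block-diagonal matrix, whose blocks $O_{l,\pm}$ are independent Haar matrices. For each $l$, independently choose a uniform subset $S_l\subset\{1,\dots,p_0\}$ of size $N_l$. Place block $(l,\pm)$ at the positions $S_l$ of pool $(l,\pm)$, and leave all other genes as under $\P_0$. Condition (C1) holds. The rotations do not alter $\Delta$, because it is scalar on each block.

\emph{Conditioning.} Let $m=n_1+n_2$. Since $\Sigma_1^\circ,\Sigma_2^\circ\succeq I$, the unrotated $s_0\times m$ data matrix can be written as $R+Z$, with $Z$ standard Gaussian and independent of $R$. Given $R$, the rotated blocks $Y_{l,\pm}$, normalized by $\tau_l^{-1/2}$, are independent and have the form in Lemma \ref{l:plant}. The condition $m^2\log N_l\le N_l$ holds because $N_l\ge cN_0$.

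The matrix $Y_{l,\pm}^\T Y_{l,\pm}/N_l$ has a diagonal expectation. By Lemma \ref{l:stair}(b), this expectation is within $Cm^{1/2}(\varepsilon+1/N_0)=o(1)$ of $I$ in Frobenius norm. Each entry has variance at most $2M^2/N_l$. Let $\varpi(R)$ be the conditional probability that some block has its Gram matrix outside the corresponding set $\cW$. Chebyshev's inequality gives
\[
\E\varpi(R)\le Cm^2\sum_lN_l^{-1}\to0 .
\]

\emph{The second moment.} Given $R$, let $\widetilde\Lambda$ be the product of the truncated density ratios of Lemma \ref{l:plant} over all blocks, averaged over the sets $S_l$. It is at most the conditional likelihood ratio of the mixture with respect to $\P_0$, and $\E_0\widetilde\Lambda=1-\varpi(R)$. Let $S_l'$ be independent copies of the $S_l$. The pools are independent under $\P_0$, and hypergeometric exponential moments are bounded by binomial ones. Hence
\[
\E_0\widetilde\Lambda^2\le\prod_l\E\,e^{2C|S_l\cap S_l'|}\le\exp\Big(e^{2C}\sum_lN_l^2/p_0\Big)=1+o(1),
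\]
uniformly in $R$. The $L^1$-distance between $\P_0$ and the conditional mixture is therefore at most $\varpi(R)+\{2\varpi(R)+o(1)\}^{1/2}$. Averaging over $R$, the total variation distance between $\P_0$ and the mixture of alternatives tends to zero. This proves the first assertion.

\emph{Off-diagonal changes.} For each $l$ and each position, replace the two genes at that position in pools $(l,+)$ and $(l,-)$ by their sum and difference, divided by $\sqrt2$. This fixed orthogonal transformation preserves $\P_0$, condition (C1) and total variation distances. It turns each pair of diagonal entries $(b_l,-b_l)$ of $\Delta$ into one symmetric off-diagonal entry $b_l$. This proves the second assertion.
\end{proof}

\end{document}
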